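# Tight Exponential Bounds under SETH for Protective and Relaxed Group Control by Deleting Individuals

Claude

*Autonomous unpublished manuscript*

## Abstract

In group control by deleting individuals, an attacker removes at most $\ell$ out of $n$ individuals so that one target set ends up socially qualified and another does not. Junker showed that this problem is NP-complete for the consensus-start-respecting rule, both on protective instances and in a relaxed variant, and left its parameterized complexity open.

We determine the optimal dependence on $\ell$ for these two problems, and for protective instances under the liberal-start-respecting rule. All lower bounds assume the randomized Strong Exponential Time Hypothesis (SETH). Important separators solve the problems in time $4^\ell n^{O(1)}$, and we prove that the base 4 is optimal. In fact, for every $\varepsilon>0$ there is a $\delta>0$ such that base $4-\varepsilon$ does not suffice for a $(1+\delta)$-approximation. As the approximation ratio grows, the optimal base tends to exactly 2: for every $\varepsilon>0$, a randomized algorithm achieves some constant ratio with base $2+\varepsilon$, whereas base $2-\varepsilon$ does not suffice for any ratio $\ell^{o(1)}$.

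## 1 Introduction

A society often has to decide which of its members belong to a certain group, using only the opinions of the members about one another. This task is known as *Group Identification* [17]. A natural procedure starts with a few undisputed members and repeatedly admits everyone who is qualified by someone already admitted. The consensus-start-respecting (CSR) rule and the liberal-start-respecting (LSR) rule both work in this way [4].

An attacker can exploit such a rule by keeping individuals from taking part. Suppose that Ann is undisputed and qualifies Ben. Ben qualifies Cleo and two colleagues, each of whom qualifies Dan. Deleting Ben is a cheap way to keep Dan out, but it also excludes Cleo. An attacker who wants to protect Cleo must leave Ben in place, and could instead delete both colleagues. In this paper, we ask how much computation time such protection costs.

### 1.1 Related work

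Control problems in Group Identification were introduced by Yang and Dimitrov [23] and extended to destructive objectives by Erdélyi, Reger, and Yang [7]. Our starting point is the thesis of Junker [14]. It introduces *protective* instances, in which the constructive targets are socially qualified from the outset, and a *relaxed* problem, in which destructive targets may be deleted.

For the CSR rule, a purely constructive or purely destructive deletion attack can be found in polynomial time. The combined objective, however, is NP-complete in both new settings [14, Theorem 9 and Corollary 5]. These reductions spend three deletions per variable, so under SETH they exclude the bases below $2^{1/3}\approx1.26$. Fixed-parameter tractability with respect to $\ell$ is left open [14, Section 8.4]. Control by adding individuals is W[2]-hard for this parameter [24].

The underlying graph problem asks for a cut that preserves certain connections. It has been studied with respect to polynomial-time approximation [5, 6] and, in undirected graphs, parameterized algorithms [16].

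We use the important separators of Marx [21]. At most $4^\ell$ of them have size at most $\ell$, also in directed graphs [2, 3], and binary trees show that this count is tight up to a polynomial factor [1]. The count limits algorithms that list all important separators, but does not by itself say anything about decision problems. Razgon [22] showed that, in undirected graphs, the number of *principal* important separators grows only with base 2. Hoppenworth, Saranurak, and Wang [10] proved a related bound for a directed cut that encloses all small important cuts.

### 1.2 Our contributions

We say that an algorithm has *base* $\gamma$ if it runs in time $\gamma^\ell n^{O(1)}$. Table 1 lists our results. The first algorithm is a direct application of important separators. The main contributions are the three lower bounds, together with the algorithm that matches the last of them.

Our exact bounds also cover the transition from the easy destructive problem to the hard combined one. Let $\lambda$ be the number of deletions needed for the destructive objective alone. For instances with $\lambda\ge\alpha\ell$, where $\alpha\in(0,1)$ is rational, the optimal base under SETH is
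$$\beta(\alpha)=\frac{(2-\alpha)^{2-\alpha}}{(1-\alpha)^{1-\alpha}}.$$
This function decreases continuously from 4 to 1.

| Task | Achieved base | Excluded under SETH |
|---|---|---|
| Exact | $4$ [Th. 1] | Below $4$, even if $n=O(\ell)$ [Co. 1] |
| Exact, $\lambda\ge\alpha\ell$ | $\beta(\alpha)$ [Th. 1] | Below $\beta(\alpha)$ [Th. 2] |
| Ratio $1+\delta(\varepsilon)$ | $4$ [Th. 1] | $4-\varepsilon$ [Th. 3] |
| Large constant ratio $\rho(\varepsilon)$ | $2+\varepsilon$, randomized [Th. 5] | Below $2$, even for ratio $\ell^{o(1)}$ [Th. 4] |
| Exact, at most $\delta(\varepsilon)\ell$ constructive targets | $2+\varepsilon$, randomized [Th. 5] | Open |

*Table 1: Overview of the results. They hold in each of the five settings of Section 3.1.*

### 1.3 Organisation

Sections 2 and 3 fix the notation and the problems. Section 4 gives the exact algorithm, and Section 5 proves that its base is optimal. Section 6 treats large approximation ratios. Section 7 concludes with open questions.

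## 2 Basic definitions and notation

We write $[K]=\{1,\dots,K\}$. Logarithms are binary. We use the standard estimate $\sum_{i\le x}\binom{M}{i}\le(3M/x)^x$ for $0<x\le M$.

### 2.1 Satisfiability

An instance of $q$-SAT consists of $m$ variables and a set $C$ of nonempty clauses with at most $q$ literals each. Thus $|C|=O(m^q)$.

**SETH** [12, 13]. For every $\eta>0$, there is a $q$ such that no bounded-error randomized algorithm solves $q$-SAT in time $O(2^{(1-\eta)m})$.

Our reductions are deterministic, so the deterministic form of SETH suffices to exclude deterministic algorithms.

**Sparsification Lemma** [13]. For fixed $q$ and $\eta>0$, a $q$-SAT instance can be transformed in time $2^{\eta m}m^{O(1)}$ into at most $2^{\eta m}$ instances of $q$-SAT over the same variables, each with $O(m)$ clauses. The input is satisfiable if and only if one of these instances is.

### 2.2 Social rules

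Let $N$ be a set of $n$ individuals and let $\varphi:N\times N\to\{-1,1\}$ be a *profile*. We say that $a$ *qualifies* $b$ if $\varphi(a,b)=1$, and *disqualifies* $b$ otherwise. The *qualification graph* has an arc from $a$ to $b$ whenever $a$ qualifies $b$.

For a set $N'\subseteq N$ of participants, the *initial set* of $f^{\rm CSR}$ consists of the participants whom all participants qualify. The initial set of $f^{\rm LSR}$ consists of the participants who qualify themselves. For either rule $f$, the set $f(N',\varphi)$ of *socially qualified* individuals consists of everyone reachable from the initial set in the qualification graph restricted to $N'$.

## 3 Problem definitions

Let $f\in\{f^{\rm CSR},f^{\rm LSR}\}$.

> **$f$-Group Control by Deleting Individuals (GCDI)**
>
> **Given:** A set $N$, a profile $\varphi$, disjoint nonempty target sets $A^+,A^-\subseteq N$, and a positive integer $\ell$.
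>
> **Question:** Is there a set $U\subseteq N\setminus(A^+\cup A^-)$ with $|U|\le\ell$ such that $f(N\setminus U,\varphi)$ contains $A^+$ and is disjoint from $A^-$?

The relaxed problem **$f$-R-GCDI** only requires $U\subseteq N\setminus A^+$. We refer to these four problems as the *deletion problems*. An individual who is allowed to be in $U$ is *deletable*.

### 3.1 Remarks on instances and approximation

An instance is *protective* if $A^+\subseteq f(N,\varphi)$. Our algorithms work on all instances. Each of our lower bounds holds separately in each of the following **five settings**: any of the four deletion problems restricted to protective instances, and $f^{\rm CSR}$-R-GCDI restricted to non-protective instances.

A *solution* is a set $U$ that meets all requirements except possibly $|U|\le\ell$. We write $\lambda$ for the minimum size of a solution after $A^+$ has been replaced by $\emptyset$. Instances with $\lambda>\ell$ are NO-instances.

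A *$\rho$-approximation* is an algorithm that, on every YES-instance, returns a solution of size at most $\rho\ell$ with probability at least $2/3$. Since solutions can be verified in polynomial time, it distinguishes YES-instances from instances without a solution of size at most $\rho\ell$.

## 4 The deletion problems are fixed-parameter tractable

We first translate the problems into graph terms. A *network* is a directed graph with a source $s$, a sink $t$, and a set of deletable vertices that excludes $s$ and $t$. For a vertex set $R$, let $\partial R$ be the set of vertices outside $R$ that have an in-neighbor in $R$.

We call $R$ *rooted* if it contains $s$ and all its vertices are reachable from $s$ within $R$. A *region* is a rooted set $R$ such that $t\notin R$ and all vertices of $\partial R$ are deletable. Its *cost* is $c(R)=|\partial R|$, and it is *feasible* if $A^+\subseteq R$.

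**Observation 1.** From an instance of a deletion problem, one can compute in polynomial time at most $n$ pairs $(U_i,G_i)$, where $U_i$ is a set of deletable individuals and $G_i$ is a network on $(N\setminus U_i)\cup\{s,t\}$, with the following properties.

- (a) For each region $R$ of $G_i$, everyone in $U_i\cup\partial R$ is deletable. After their deletion, the socially qualified set is $R\setminus\{s\}$, which is disjoint from $A^-$.
- (b) Each solution contains $U_i\cup\partial R$ for some $i$ and some feasible region $R$ of $G_i$.

***Proof.*** Add arcs from $A^-$ to $t$ to the qualification graph. For the LSR rule, also add arcs from $s$ to everyone who qualifies themselves, and take $U_1=\emptyset$.

For the CSR rule, we guess a member $a$ of the initial set, as in [24]. Let $U_a$ be the set of individuals who disqualify $a$. We keep the guess if $a\notin U_a$ and everyone in $U_a$ is deletable. We then remove $U_a$, make $a$ undeletable, and add the arc $(s,a)$. Since $a$ qualifies every member of the initial set, being socially qualified is now equivalent to being reachable from $a$, also after further deletions.

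This gives (a), because a region cannot contain an in-neighbor of $t$. For (b), let $U$ be a solution. As $A^+\neq\emptyset$, the initial set of $N\setminus U$ is nonempty, so under the CSR rule some guess satisfies $a\notin U$ and $U_a\subseteq U$. Under either rule, let $R$ be the set reachable from $s$ after deleting $U$. ∎

A region is *important* if every region that properly contains it has a larger cost. The union of two regions $R,R'$ is a region. So is the set $R\wedge R'$ of vertices reachable from $s$ within $R\cap R'$. Since $|\partial(\cdot)|$ is submodular and $\partial(R\wedge R')\subseteq\partial(R\cap R')$, we have
$$c(R\cup R')+c(R\wedge R')\le c(R)+c(R').\tag{1}$$

The next observation collects standard facts about important separators [2, 3, 21] in the form that we need.

**Observation 2.**

- (a) Let $X$ be a rooted set contained in some region. Among the cheapest regions containing $X$, there is a unique largest one, $\operatorname{cl}(X)$. It is important, computable in polynomial time, and contained in every important region that contains $X$.
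- (b) Given an important region $B$ and an integer $g\ge0$, the important regions $R\supseteq B$ with $c(R)\le c(B)+g$ can be listed in time $\binom{c(B)+2g}{g}n^{O(1)}$.

***Proof.*** (a) Let $R'$ be a cheapest region containing $X$, and let $R$ be any region containing $X$. Then $X\subseteq R\wedge R'$, so (1) gives $c(R\cup R')\le c(R)$. Hence the cheapest regions are closed under union, and $R'\subseteq R$ whenever $R$ is important. The largest cheapest region is important by definition. To compute it, find a cheapest region by a minimum cut computation. Then keep enlarging it while it lies, together with one of its boundary vertices, in a region of the same cost.

(b) Start with $R=B$ and no marked vertices. If all of $\partial R$ is marked, output $R$. Otherwise pick an unmarked $v\in\partial R$ and branch: either mark $v$, or replace $R$ by $\operatorname{cl}(R\cup\{v\})$. Omit the second branch if this region does not exist, contains a marked vertex, or costs more than $c(B)+g$.

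To reach a desired region $R^*$, mark $v$ exactly when $v\notin R^*$. By (a), this maintains $R\subseteq R^*$. At the end, $\partial R$ is disjoint from the rooted set $R^*$, so $R=R^*$.

Each replacement increases the cost, and marked vertices stay in $\partial R$. Thus each branch has at most $g$ replacements and $c(B)+g$ markings. The search tree therefore has at most $\binom{c(B)+2g}{g}$ leaves. ∎

**Theorem 1.** Each deletion problem can be solved in time $4^\ell n^{O(1)}$. For $\alpha\in(0,1)$, instances with $\lambda\ge\alpha\ell$ can be solved in time $\beta(\alpha)^\ell n^{O(1)}$.

***Proof.*** If $R$ is feasible, then $\operatorname{cl}(R)$ is feasible and no more expensive. So it suffices to search among important regions. For each network $G_i$ that has a region, let $B=\operatorname{cl}(\{s\})$ and $g=\ell-|U_i|-c(B)$. If $g\ge0$, apply Observation 2(b) and test the listed regions for feasibility.

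Observation 1(a) implies $|U_i|+c(B)\ge\lambda$. Hence $g\le\ell-\lambda$, and clearly $c(B)+g\le\ell$. The exponential factor is thus at most $\binom{2\ell-\lambda}{\ell}\le\beta(\lambda/\ell)^\ell\le4^\ell$. ∎

## 5 The base 4 is optimal under SETH

### 5.1 From forests to profiles

All our reductions pass through the same intermediate problem, a special case of Group Steiner Tree. Let $F$ be a forest with $r$ roots in which every node has at most two children. A *trunk* is a set $Y$ of nodes that contains the parent of each of its non-root members. For a nonempty family $\mathcal H$ of nonempty sets of nodes, define
$$\operatorname{opt}(F,\mathcal H)=r+\min\{|Y|: Y\text{ is a trunk that intersects every }H\in\mathcal H\}.$$

**Observation 3.** In each of the five settings, one can construct in polynomial time a profile and target sets on $O(|F|+|\mathcal H|)$ individuals such that the minimum solution size is $\operatorname{opt}(F,\mathcal H)+u$ and $\lambda=r+u$. Here $u=0$ in the protective settings and $u=1$ in the remaining one.

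***Proof.*** Attach new leaves, called *stubs*, so that every node of $F$ has exactly two children. Let $M=|F|+r+1$. The individuals are the nodes of $F$, the stubs, $M$ *founders*, a set $A^-$ of $M$ further individuals, and $A^+=\{a_H:H\in\mathcal H\}$. The only qualifications are the following.

- Everyone qualifies all founders, and the founders qualify all roots.
- Each node $v$ of $F$ qualifies its two children and every $a_H$ with $v\in H$.
- Each stub qualifies everyone in $A^-$.

Initially everyone is socially qualified, so the instance is protective.

For a trunk $Y$, let $\Gamma(Y)$ consist of the roots and the children of members of $Y$, including stubs, that are not themselves in $Y$. Then $|\Gamma(Y)|=r+2|Y|-|Y|=r+|Y|$. Deleting $\Gamma(Y)$ achieves the destructive objective. It keeps $a_H$ socially qualified exactly when $Y\cap H\ne\emptyset$.

Conversely, suppose that deleting $U$ achieves the destructive objective and $|U|<M$. Some founder and some member of $A^-$ survive. Under both rules, the initial set consists of the surviving founders. The socially qualified nodes of $F$ form a trunk $Y$, and no stub is socially qualified. Hence $\Gamma(Y)\subseteq U$. If $U$ also achieves the constructive objective, then $Y$ intersects every $H$. Both claims follow because $\operatorname{opt}(F,\mathcal H)<M$.

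For the fifth setting, we use a device from [14, Theorem 9]. Add to $A^-$ an individual $a_{**}$ whom everyone qualifies and who qualifies nobody else. Initially, only $a_{**}$ is socially qualified under the CSR rule. The destructive objective forces the deletion of $a_{**}$, which restores the previous instance. ∎

A trunk with $b$ nodes in a binary tree costs $b+1$ deletions and has about $4^b$ possible shapes. Each deletion can therefore store almost two bits. We now show how to impose constraints on the shapes. Encoding blocks of variables in the states of a gadget follows the approach of [20].

Let $b,r\ge1$ and $0\le e\le b$ be integers, and let $T$ consist of $r$ complete binary trees with $b+1$ levels each. A *codebook with slack $e$* assigns to each letter of an alphabet $\Sigma$ a trunk of $T$ with $b$ nodes, its *shape*. We require the shapes of any two distinct letters to have a union of more than $b+e$ nodes.

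A *partial word* is a partial map from $[K]$ to $\Sigma$. A *pattern* is a partial word with nonempty domain. A partial word *avoids* a set of patterns if it extends none of them.

**Observation 4.** Suppose we are given such a codebook and a set $\Pi$ of patterns, each defined on at most $p\ge1$ positions. Let $k=K(b+r)$. In time polynomial in $(K+|\Pi|)2^{(r+4b)p}$, one can construct a pair $(F,\mathcal H)$ with the following properties. The forest $F$ consists of $K$ copies of $T$, we have $|\mathcal H|\le(K+|\Pi|)2^{(r+4b)p}$, and:

- (a) If some word in $\Sigma^K$ avoids $\Pi$, then $\operatorname{opt}(F,\mathcal H)\le k$.
- (b) If $\operatorname{opt}(F,\mathcal H)\le k+E$, then $\Pi$ is avoided by a partial word with at most $E/(e+1)$ undefined positions.

***Proof.*** Call a trunk of $T$ *light* if it has at most $b+e$ nodes. A light trunk contains at most one shape. It is determined by listing, in breadth-first order, whether each root and each child of a member is a member. Hence there are at most $2^{r+4b}$ light trunks.

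Let $T_1,\dots,T_K$ be the copies of $T$. The family $\mathcal H$ has two kinds of sets.

1. For each $j$ and each light trunk $Y$ of $T_j$ that contains no shape, include $T_j\setminus Y$.
2. For each $\pi\in\Pi$, consider every choice of light trunks $Y_j\subseteq T_j$, for $j\in\operatorname{dom}\pi$, such that $Y_j$ contains the shape of $\pi(j)$. Include $\bigcup_{j\in\operatorname{dom}\pi}(T_j\setminus Y_j)$.

These sets are nonempty because $|T|>2b$.

(a) Let $\omega$ avoid $\Pi$, and select the shape of $\omega(j)$ in each $T_j$. This intersects all sets of the first kind. For a set of the second kind, some $j\in\operatorname{dom}\pi$ has $\omega(j)\ne\pi(j)$. The light trunk $Y_j$ cannot contain both shapes, so the selection intersects $T_j\setminus Y_j$.

(b) Let $Z$ be a trunk with at most $Kb+E$ nodes that intersects all sets, and let $Z_j=Z\cap T_j$. If $Z_j$ is light, then it contains a shape, since otherwise $Z$ would miss a set of the first kind. In this case, let $\omega(j)$ be the corresponding letter. Every $Z_j$ has at least $b$ nodes, and those that are not light have at least $b+e+1$. So at most $E/(e+1)$ positions are undefined. If $\omega$ extended some $\pi\in\Pi$, then the choice $Y_j=Z_j$ would give a set that $Z$ misses. ∎

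### 5.2 Exact algorithms

**Theorem 2.** Assume SETH. For every rational $\alpha\in(0,1)$ and every $1<\gamma<\beta(\alpha)$, there is a constant $\kappa$ such that, in each of the five settings, the instances with $\lambda\ge\alpha\ell$ and $n\le\kappa\ell$ cannot be decided in time $\gamma^\ell n^{O(1)}$.

***Proof.*** Consider integers $b,r$ with $r=\alpha(b+r)$. The number of trunks of $T$ with $b$ nodes is the ballot number
$$\frac{r}{2b+r}\binom{2b+r}{b}=\frac{\beta(\alpha)^{b+r}}{(b+r)^{O(1)}}.$$
Let $w$ be its logarithm, rounded down. We fix $b$ and $r$ so large that $\gamma^{b+r}=2^{(1-3\eta)w}$ for some $\eta>0$. Any $2^w$ of these trunks form a codebook with slack 0 for $\Sigma=\{0,1\}^w$.

By SETH, there is a $q$ such that $q$-SAT cannot be solved in time $O(2^{(1-\eta)m})$. Apply the Sparsification Lemma with parameter $\eta$, and treat each resulting formula as follows.

Distribute the variables over $K=\lceil m/w\rceil$ positions of $w$ bits. For every clause, put into $\Pi$ all assignments to the positions containing its variables that falsify it. A word avoids $\Pi$ exactly when it satisfies the formula. Apply Observations 4 and 3 with $p=q$, and set $\ell=K(b+r)+u$. By Observation 4 with $E=0$, we obtain a YES-instance if and only if the formula is satisfiable.

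We have $\lambda=Kr+u\ge\alpha\ell$. Since $b,r,q$ are constants and $|\Pi|=O(m)$, we also have $n\le\kappa\ell$ for a constant $\kappa$ depending only on $\alpha$ and $\gamma$. An algorithm with base $\gamma$ would decide each formula in time $2^{(1-3\eta)m}m^{O(1)}$, including repetitions to reduce its error probability. The total time would be $2^{(1-2\eta)m}m^{O(1)}$, contradicting the choice of $q$. ∎

Letting $\alpha$ tend to 0 gives the unrestricted bound.

**Corollary 1.** Assume SETH. In each of the five settings, no exact algorithm has a base below 4, even on instances with $n=O(\ell)$.

### 5.3 Approximation ratios close to 1

In the preceding reduction, a few extra deletions may suffice to escape a violated clause. To prevent this, we protect the assignment with a locally decodable code of high rate. We use the lifted Reed–Solomon codes of Guo, Kopparty, and Sudan [9], and include their short analysis for completeness.

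**Theorem 3.** Assume SETH. For every $1<\gamma<4$, there is a $\delta>0$ such that none of the five settings admits a $(1+\delta)$-approximation in time $\gamma^\ell n^{O(1)}$.

***Proof.*** Fix $\eta\in(0,1)$ with $\gamma^{1/(2(1-\eta)^2)}<2$. We need two codes.

*Fact 3.1: There is a $\zeta\in(0,1)$ such that, for $r=1$ and all large $b$, a codebook with slack $e=\lfloor\zeta b\rfloor$ and at least $4^{(1-\eta)b}$ letters can be computed in time $2^{O(b)}$.*

Fix a trunk $Y$ with $b$ nodes. We count the trunks $Y'$ with $b$ nodes and $|Y\cup Y'|\le b+e$. The union $Y\cup Y'$ is described by one bit for each child of a member of $Y$ that lies outside $Y$, and one bit for each child of an added node. This string has length at most $b+1+2e\le4b$ and at most $e$ ones. The set $Y\setminus Y'$ is a subset of $Y$ with at most $e$ elements.

So there are at most $(12/\zeta)^{2\zeta b}$ choices for $Y'$, which is at most $2^{\eta b}$ for small $\zeta$. Greedy selection from the $4^b/b^{O(1)}$ trunks with $b$ nodes proves the fact.

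*Fact 3.2: There is a $\theta\in(0,1)$ with the following property. For every large power of two $Q$, there is an explicit linear space of functions $\mathbb F_Q^2\to\mathbb F_Q$ of dimension at least $(1-\eta)Q^2$ whose restrictions to lines are polynomials of degree at most $(1-\theta)Q-1$.*

Choose an integer $\mu$ with $(15/16)^\mu\le\eta$ and let $\theta=4^{-\mu}$. Write the numbers below $Q$ with $\log Q$ binary digits, and group the $2\mu$ highest digits into adjacent pairs. Call $(a,a')$ *good* if, in one of these pairs, both digits of $a$ and both digits of $a'$ are zero. At least $(1-\eta)Q^2$ choices are good. The corresponding monomials $x^ay^{a'}$ are linearly independent functions, and we take their span.

Let the two zero digits have values $2^i$ and $2^{i+1}$. Since squaring is additive in $\mathbb F_Q$, the restriction of $x^ay^{a'}$ to a line with parameter $\xi$ is a linear combination of powers $\xi^{\tilde a+\tilde a'}$, where the ones of $\tilde a$ and $\tilde a'$ are among those of $a$ and $a'$, respectively.

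Using $\xi^Q=\xi$, we can replace the exponent by $(\tilde a+\tilde a'+\iota)\bmod Q$ for some $\iota\in\{0,1\}$. Both $\tilde a$ and $\tilde a'$ are less than $2^i$ modulo $2^{i+2}$. Hence the digit of value $2^{i+1}$ in the new exponent is zero. The exponent is thus at most $Q-1-2^{i+1}\le(1-\theta)Q-1$, which proves the fact.

Set $\delta=\theta\zeta/4$, which depends only on $\gamma$. Given a $q$-SAT instance with $m$ variables, where $m$ is large, we choose the following parameters.

- $Q$ is the power of two with $m^{1/4}\le Q<2m^{1/4}$. The $K=Q^2$ positions are the points of $\mathbb F_Q^2$.
- $w$ is the least multiple of $\log Q$ with $(1-\eta)Kw\ge m$. The alphabet is $\Sigma=\mathbb F_Q^{w/\log Q}$, identified linearly with $\mathbb F_2^w$.
- $b=\lceil w/(2(1-\eta))\rceil$, so that Fact 3.1 provides a codebook for $\Sigma$.

Call a word in $\Sigma^K$ *valid* if each of its coordinate functions lies in the space of Fact 3.2. By Gaussian elimination, we find at least $(1-\eta)K$ positions whose letters can be prescribed freely in a valid word. We store each variable in its own bit of these positions. Then every valid word carries a truth assignment, and every assignment is carried by some valid word.

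Let $\Pi$ consist of all patterns $\pi$ on at most $qQ$ positions for which there is a clause that no valid word extending $\pi$ satisfies. Membership can be tested by solving one linear system over $\mathbb F_2$ per literal. Apply Observations 4 and 3, and set $\ell=k+u$ with $k=K(b+1)$. We show that a satisfiable formula gives a YES-instance, and that a solution of size at most $(1+\delta)\ell$ implies satisfiability.

($\Rightarrow$) A valid word carrying a satisfying assignment avoids $\Pi$. Hence there is a solution of size at most $\ell$.

($\Leftarrow$) Suppose there is a solution of size at most $(1+\delta)\ell$. For large $m$,
$$\operatorname{opt}(F,\mathcal H)\le(1+2\delta)k\le k+\theta K(e+1).$$
So some partial word $\omega$ with at most $\theta Q^2$ undefined positions avoids $\Pi$.

For each position $j$, one of the $Q+1$ lines through $j$ has fewer than $\theta Q$ undefined positions other than $j$. Let $\pi_j$ be the restriction of $\omega$ to this line. It is defined on more than $(1-\theta)Q-1$ points. By Fact 3.2, all valid words extending $\pi_j$ have the same letter at $j$. Assign the variables stored at $j$ according to this letter, or arbitrarily if there is no such word.

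Suppose that this assignment falsifies a clause. Let $\pi$ be the union of the at most $q$ patterns $\pi_j$ for the positions storing its variables. Every valid word extending $\pi$ falsifies the clause, so $\pi\in\Pi$. But $\omega$ extends $\pi$, a contradiction. Thus the formula is satisfiable.

Finally, we have $w,b=\Theta(\sqrt m)$ and $|\Pi|\le(K2^w+1)^{qQ}$. The construction therefore takes time $2^{O(m^{3/4})}$, and $\ell=(1+o(1))\,m/(2(1-\eta)^2)$. The approximation would solve $q$-SAT in time
$$\big(\gamma^{1/(2(1-\eta)^2)}\big)^m\,2^{o(m)}$$
for every fixed $q$, contradicting SETH. ∎

## 6 For large ratios, the optimal base under SETH tends to 2

### 6.1 The lower bound

A long path in a binary tree stores only one bit per deletion. In return, even a generous budget pays for only a few such paths. We create a gap with a hypercube of clauses, in the spirit of Feige's partition systems [8] and of the inapproximability proofs for parameterized Set Cover [15, 19].

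**Theorem 4.** Assume SETH. For every $1<\gamma<2$ and every ratio $\rho(\ell)=\ell^{o(1)}$, none of the five settings admits a $\rho(\ell)$-approximation in time $\gamma^\ell n^{O(1)}$.

***Proof.*** Let $K$ be a constant to be fixed later. Given a $q$-SAT instance, pad the variables and split them into $K$ blocks of size $b=\lceil m/K\rceil$.

For each block $j$, take a complete binary tree whose $2^b$ leaves correspond to the assignments $\sigma$ of the block. Extend each leaf by a path of $\tau=\lceil b/K\rceil$ new nodes, and call the last node of this path the *tip* $v_{j,\sigma}$. Let $F$ be the resulting forest, and let
$$k=K(b+\tau+2),\qquad L=\big\lfloor k^{1+1/(2K)}/\tau\big\rfloor.$$

For each tree, $\mathcal H$ contains the set of its tips. It also contains one set $H_g$ for every map $g:[L]^K\to C$. The tip $v_{j,\sigma}$ belongs to $H_g$ if and only if, for every $i\in[L]$, there is a point $x\in[L]^K$ with $x_j=i$ such that $\sigma$ makes a literal of $g(x)$ true.

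*Fact 4.1: If the formula is satisfiable, then $\operatorname{opt}(F,\mathcal H)\le k$.*

Let $(\sigma_1,\dots,\sigma_K)$ be a satisfying assignment. The tips $v_{j,\sigma_j}$ and their ancestors form a trunk with $k-K$ nodes. Suppose that it misses $H_g$. Then, for each $j$, there is an $i_j$ such that $\sigma_j$ satisfies no clause $g(x)$ with $x_j=i_j$. So no block satisfies $g(i_1,\dots,i_K)$, a contradiction.

In particular, if some $H_g$ is empty, we can reject the formula immediately. We assume below that this does not happen.

*Fact 4.2: If the formula is unsatisfiable, then $\operatorname{opt}(F,\mathcal H)>k^{1+1/(2K)}$.*

Suppose that a trunk with at most $k^{1+1/(2K)}$ nodes intersects all sets. Each of its tips accounts for $\tau$ nodes of its own, so it has between 1 and $L$ tips in each tree. List their assignments in tree $j$ as $\sigma_{j,1},\dots,\sigma_{j,L}$, with repetitions if necessary.

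For each $x\in[L]^K$, let $g(x)$ be a clause falsified by $(\sigma_{1,x_1},\dots,\sigma_{K,x_K})$. Then $\sigma_{j,i}$ satisfies no $g(x)$ with $x_j=i$. Hence the trunk misses $H_g$, a contradiction.

Now apply Observation 3 and set $\ell=k+u$. For large $m$, we have $\rho(\ell)\ell\le k^{1+1/(2K)}$, so a $\rho(\ell)$-approximation decides satisfiability.

Since $k=O(\tau)$, we have $L^K=O(\sqrt m)$ and $|\mathcal H|=2^{O(\sqrt m\log m)}$. Thus $n\le2^{m/K+o(m)}$, while $\ell\le(1+1/K)m+O(K)$. The total time is
$$\big(\gamma^{1+1/K}\,2^{d/K}\big)^m\,2^{o(m)},$$
where $d$ depends only on the polynomial in the running time of the approximation. For a sufficiently large $K$, chosen independently of $q$, the term in parentheses is below 2. This contradicts SETH. ∎

### 6.2 Primitive regions

To match Theorem 4, we study the regions that are needed to reach a single vertex.

Fix an important region $B$, and let $\mathcal R$ be the family of important regions containing it. The *excess* of a region $R\supseteq B$ is $\operatorname{ex}(R)=c(R)-c(B)\ge0$. By (1), the excess of a union of such regions is at most the sum of their excesses.

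For $R\in\mathcal R\setminus\{B\}$, let $R^-$ be the union of all members of $\mathcal R$ properly contained in $R$. We call $R$ *primitive over $B$* if $R^-\neq R$. The following proof adapts Razgon's weighting argument for principal separators in undirected graphs [22].

**Observation 5.**

- (a) Every vertex of a region $R\in\mathcal R$ lies in $B$ or in a primitive region contained in $R$.
- (b) Every primitive region equals $\operatorname{cl}(P\cup\{v\})$, where $P$ is $B$ or primitive, and $v\in\partial P$.
- (c) For $x\ge1$, at most $c(B)\,2^{x-1}$ primitive regions have excess $x$.

***Proof.*** For (a), take a minimal member of $\mathcal R$ inside $R$ that contains the vertex.

An *exit* of $P\in\mathcal R$ is a pair $(P,v)$ with $v\in\partial P$ such that $v\notin\partial P'$ for all $P'\in\mathcal R$ with $P'\subsetneq P$. Its *weight* is $2^{-\operatorname{ex}(P)}$. It *leads to* $\operatorname{cl}(P\cup\{v\})$ if this region exists. In that case, the excess strictly increases.

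Fix $R\in\mathcal R\setminus\{B\}$, and let $W=R^-$ and $I=R\cap\partial W$. As $R$ is rooted, $I\neq\emptyset$ if and only if $R$ is primitive.

For $v\in I$, choose a minimal $P\in\mathcal R$ with $P\subsetneq R$ and $v\in\partial P$. Then $(P,v)$ is an exit. The region $\operatorname{cl}(P\cup\{v\})$ lies in $R$ and contains $v\notin W$, so it equals $R$. Thus at least $|I|$ exits lead to $R$, all from regions inside $W$.

The vertices of $\partial R$ that do not give exits of $R$ are exactly those of $\partial W\setminus I$. So $R$ has
$$|I|+c(R)-c(W)\tag{2}$$
exits. This number is zero if $R$ is not primitive. Since some exit leads to each primitive region, (b) follows.

We claim that the exits of $R$ weigh, in total, at most as much as the exits leading to $R$.

*Case 1: $\operatorname{cl}(W)=R$.* Then $c(R)\le c(W)$, so $R$ has at most $|I|$ exits by (2). Each of them is lighter than any exit leading to $R$.

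*Case 2: $\operatorname{cl}(W)\subsetneq R$.* By the definition of $W$, we have $\operatorname{cl}(W)=W$. Hence $d=c(R)-c(W)\ge1$ and $I\ne\emptyset$. By (2), $R$ has $|I|+d\le|I|2^d$ exits, of total weight at most $|I|2^{-\operatorname{ex}(W)}$. Each exit of a region inside $W$ weighs at least $2^{-\operatorname{ex}(W)}$. This proves the claim.

Let $\Phi(x)$ be the total weight of the exits $(P,v)$ with $\operatorname{ex}(P)<x$ that do not lead to a region of excess below $x$. Then $\Phi(1)=c(B)$. Passing from $x$ to $x+1$ removes the exits leading to regions of excess $x$ and adds the exits of those regions. By the claim, $\Phi(x)\le c(B)$ for all $x$.

Each primitive region of excess $x$ has an exit leading to it, and this exit contributes at least $2^{-(x-1)}$ to $\Phi(x)$. This proves (c). ∎

### 6.3 A matching algorithm

We can afford to include all primitive regions of constant excess, much as in the enclosing cut of [10]. The others have to be guessed. Guessing a particular one of excess $x$ costs a factor of about $\ell\,2^x$, and we cannot pay the factor $\ell$ in every step.

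The algorithm avoids this by a case distinction. As long as many guesses are correct, the factor $\ell$ cancels. Once few are correct, their total excess is small enough for Observation 2(b).

**Theorem 5.** For every $\varepsilon>0$, there are constants $\rho$ and $\delta>0$ such that each deletion problem has a randomized $\rho$-approximation running in time $(2+\varepsilon)^\ell n^{O(1)}$. On YES-instances with $|A^+|\le\delta\ell$, the same algorithm returns a solution of size at most $\ell$ with probability at least $2/3$.

***Proof.*** Choose $\eta\in(0,1/2)$ with $2^{1+2\eta}(5/\eta)^{2\eta}<2+\varepsilon$. Choose an integer $h\ge1$ such that
$$x^2\le2^{\eta x}\ \text{ for all }x>h\qquad\text{and}\qquad\sum_{x>h}x\,2^{-\eta x}\le\eta.$$
Let $\rho=h2^h+1$, $\delta=\eta/h$, and $h^*=\max\{h+1,\lceil2\log\ell/\eta\rceil\}$.

We process every network $G_i$ of Observation 1 that satisfies $|U_i|\le\ell$ and has a region of cost at most $\ell$. For an important region $B$ of cost at most $\ell$, we define the following families, keeping only regions of cost at most $\ell$. Excess is measured relative to $B$.

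- For $1\le x<h^*$, the family $\mathcal M_x(B)$ consists of the primitive regions over $B$ of excess $x$.
- The family $\mathcal M_{h^*}(B)$ consists of the regions $\operatorname{cl}(P\cup\{v\})$ of excess at least $h^*$, where $P$ is $B$ or belongs to one of the previous families, and $v\in\partial P$.

By Observation 5(c), we have $|\mathcal M_x(B)|\le\ell\,2^{x-1}$ for $x<h^*$, and hence $|\mathcal M_{h^*}(B)|\le\ell^2\,2^{h^*}$. Let $S(B)$ be the union of $B$ and all regions in $\mathcal M_1(B),\dots,\mathcal M_h(B)$.

A *trial* starts with $B=\operatorname{cl}(\{s\})$ and repeats two steps.

1. List all important regions $J\supseteq B$ of excess at most $2\eta\ell$. Record those of the regions $J$ and $J\cup S(B)$ that are feasible.
2. Choose $x\in\{h+1,\dots,h^*\}$ with probability $x^{-2}$, and stop with the remaining probability. Replace $B$ by a uniformly random member of $\mathcal M_x(B)$, or stop if this family is empty.

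We run $2\lceil2^{(1+2\eta)\ell}\rceil$ independent trials per network. Each recorded region gives a solution by Observation 1(a), and we return the smallest one.

Consider a YES-instance. Some network $G_i$ has a feasible important region $R$ with $|U_i|+c(R)\le\ell$. Call an important region $B\subseteq R$ *settled* if, for each $x$ with $h<x\le h^*$, fewer than $\ell\,2^{-\eta x}$ members of $\mathcal M_x(B)$ lie inside $R$.

*Fact 5.1: A trial visits a settled region with probability at least $2^{-(1+2\eta)\ell}$.*

Suppose that $B\subseteq R$ is not settled, and let $x$ witness this. We bound the probability that step 2 chooses $x$ and then a region inside $R$. If $x<h^*$, it is at least $x^{-2}2^{-\eta x}2^{-x}$. If $x=h^*$, it is at least $x^{-2}\ell^{-2}2^{-x}$. By the choice of $h$ and $h^*$, both values are at least $2^{-(1+2\eta)x}$.

Such a step increases $c(B)$ by at least $x$, and important regions inside $R$ cost at most $c(R)$. By induction on $c(R)-c(B)$, a trial currently at $B\subseteq R$ reaches a settled region with probability at least $2^{-(1+2\eta)(c(R)-c(B))}$. The fact follows because $\operatorname{cl}(\{s\})\subseteq R$.

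*Fact 5.2: If $B$ is settled, then there is an important region $J_0$ with $B\subseteq J_0\subseteq R$ and $\operatorname{ex}(J_0)\le\eta\ell$ that contains every primitive region inside $R$ of excess greater than $h$.*

Since $\ell\,2^{-\eta h^*}\le1$, no member of $\mathcal M_{h^*}(B)$ lies inside $R$. It follows that $R$ contains no primitive region of excess at least $h^*$, because a minimal one would belong to $\mathcal M_{h^*}(B)$ by Observation 5(b).

The primitive regions inside $R$ of excess greater than $h$ therefore have total excess at most $\sum_{x>h}x\,\ell\,2^{-\eta x}\le\eta\ell$. We obtain $J_0$ by applying $\operatorname{cl}$ to their union with $B$. By Observation 2(a), it lies in $R$.

By Fact 5.1, with probability at least $2/3$, some trial visits a settled region $B$. Step 1 then lists $J_0$. Observation 5(a) gives $R\subseteq J_0\cup S(B)$, so this union is feasible. Since $c(J_0)\le c(R)\le\ell$, its cost is at most
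$$\ell+\sum_{x=1}^h x\,\ell\,2^{x-1}\le h2^h\ell.$$
Together with $U_i$, it gives a solution of size at most $\rho\ell$.

Now suppose that $|A^+|\le\delta\ell$. For each $a\in A^+\setminus J_0$, choose a primitive region $P_a\subseteq R$ containing $a$. By Fact 5.2, its excess is at most $h$. The region $J=\operatorname{cl}(J_0\cup\bigcup_aP_a)$ is feasible and has excess at most $\eta\ell+h|A^+|\le2\eta\ell$. So it is recorded in step 1. It lies in $R$, and hence gives a solution of size at most $|U_i|+c(R)\le\ell$.

We finish with the running time. The families $\mathcal M_x(B)$ are computed in order of increasing $x$. Observation 5(b) supplies the candidates. By Observation 5(a), a candidate is primitive exactly when it differs from the union of $B$ and the primitive regions of smaller excess that it contains. This takes time $(n\ell\,2^{h^*})^{O(1)}=\ell^{O(1/\eta)}n^{O(1)}$.

By Observation 2(b), step 1 needs a further $\binom{3\ell}{\lfloor2\eta\ell\rfloor}n^{O(1)}\le(5/\eta)^{2\eta\ell}n^{O(1)}$ time. A trial has at most $\ell+1$ rounds. By the choice of $\eta$, the total is $(2+\varepsilon)^\ell n^{O(1)}$. ∎

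For any of the five settings and a constant $\rho\ge1$, let $\gamma^*(\rho)$ be the infimum of the bases of randomized $\rho$-approximations. This function is nonincreasing, so Theorems 1, 3, 4, and 5 combine as follows.

**Corollary 2.** Assume SETH. In each of the five settings,
$$\gamma^*(1)=\lim_{\rho\downarrow1}\gamma^*(\rho)=4\qquad\text{and}\qquad\lim_{\rho\to\infty}\gamma^*(\rho)=2.$$

## 7 Conclusion

The protective and relaxed deletion problems of [14] for the CSR rule are fixed-parameter tractable with respect to the budget. Under SETH, listing important separators already achieves the optimal base 4. An attacker who accepts a large constant factor more deletions can bring the base arbitrarily close to 2, but not below it.

The two constants have a common explanation. A trunk with many branches stores two bits per deletion, but an attacker with a larger budget can afford all of its short branches at once. A long path stores one bit per deletion, and this bit must be guessed in any case.

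### 7.1 Future work

We have determined $\gamma^*(\rho)$ only at its two ends, and the values in between remain open. It would also be interesting to derandomize Theorem 5. For a fixed number of constructive targets, Theorems 1 and 5 give an exact randomized algorithm with base $2+\varepsilon$. Our reductions use many such targets, so they do not show whether the base 2 is optimal in this case.
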